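# Sparse or Mixed: When Non-negativity and Energy Disentangle Nonlinear Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative, energy-efficient representations of independent factors are known to be disentangled when the encoder is affine. Whether this survives for nonlinear encoders has remained open. We settle the question for arbitrary encoders with a linear readout, and find that the answer depends on the marginal laws of the factors. If every factor is non-negative and *silent more than half of the time*, every optimal code is disentangled, however many spare neurons it has. Near-optimal codes are nearly disentangled, with a constant independent of the dimension, and the threshold one half is sharp. For continuous factors under exact reconstruction, a sufficiently wide mixed code always matches or beats every disentangled one. For uniform factors, a *single spare neuron* makes disentanglement strictly suboptimal. Behind the positive results is an exact one-dimensional criterion: a factor that can be optimally disentangled from one fair coin can be optimally disentangled from any collection of other such factors.

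## 1 Introduction

Some neurons follow a single variable of the world, while others respond to mixtures of many [1, 2]. A linear readout can use either kind of code, so performance alone does not explain which one appears. Whittington et al. [3] proposed an explanation from two constraints: firing rates cannot be negative, and activity and weights cost energy. For independent, bounded factors, they proved that the cheapest code devotes each neuron to one factor.

Their proof assumes that activity is an *affine* function of the factors. An affine neuron stays non-negative by adding a baseline, and a mixture of factors needs an expensive baseline. A nonlinear neuron can rectify instead, which removes this mechanism. Nonlinear networks nevertheless often disentangle in experiments [3, 4]. This leaves a basic question: *do non-negativity and energy efficiency still select disentangled codes when the encoder is unrestricted?*

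We keep the objective of [3] and optimize over all encoders. The best disentangled code comes from solving one scalar problem per factor. Whether a mixed neuron can improve on it depends on the positive part of a sum of independent random variables. We split this quantity exactly into one term per factor, which reduces the question to a test on each marginal.

**Contributions.** **1.** We identify the largest class of factor distributions that contains a fair coin and always admits a disentangled optimum (Theorem 4.1). **2.** We prove that factors silent more than half of the time are recovered by every optimum, with dimension-free stability (Theorem 4.2). **3.** We show that two factors needing both ON and OFF neurons rule out any such guarantee, and classify the atomless case under exact reconstruction (Theorem 4.3). **4.** We show that the affine theorem fails for nonlinear codes with one spare neuron (Theorem 4.4).

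## 2 Related Work

**Disentanglement from Biological Constraints.** The theorems of [3] concern affine codes. Dorrell et al. [4] gave necessary and sufficient conditions for affine autoencoders of dependent factors, in terms of the shape of their support. Dorrell, Latham and Whittington [5] extended these conditions to linearly mixed factors. They also studied nonlinear codes of a *single* variable, explaining why dense variables split into ON and OFF channels while sparse ones do not. Our scalar problem in Section 3.2 is a version of theirs. Zhou and Klindt [6] obtain axis alignment for nonlinear encoders when there are exactly as many neurons as factors, because the readout then forces linearity. To our knowledge, no earlier result decides the question for several factors with spare nonlinear neurons.

**Non-negative Source Separation.** Non-negative ICA [7] and non-negative matrix factorization [8] identify sources within a linear model with a prescribed number of components. Here the number of neurons is arbitrary and there is no sparsity penalty.

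**Convex Certificates.** Certifying a regularized factorization through a dual variable is standard [9, 10], and Lemma A.2 is an instance. For non-negative activity, checking the certificate is a copositivity problem [5, 11]. Our contribution is to carry out this check for independent factors in every dimension. The argument telescopes over coordinates, as in Lindeberg's replacement method.

## 3 Data Generating Process

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E Y^2)^{1/2}$ for a random variable. Also $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

### 3.1 Factors and Codes

The *factors* $s_1,\dots,s_n$ are independent, non-constant and have finite variance. The network sees an input $g(s)$, where $g$ is measurable and injective. It must output $Ds$, where $D$ has orthonormal columns $d_1,\dots,d_n$. Orthogonal columns of other lengths are covered by rescaling the factors.

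A *code* of width $m$ consists of square-integrable activities $h=h(s)\in\mathbb R^m_+$, a readout $W$ with columns $w_j$, and a bias $b$. The encoder is unrestricted, so $h$ may be any measurable function. The loss is

$$
\mathcal L(h,W,b)=\tfrac12\,\mathbb E|h|^2+\tfrac12\|W\|_F^2+\tfrac1{2\eta}\,\mathbb E|Ds-Wh-b|^2 .\tag{1}
$$

We allow $\eta=0$, which imposes exact reconstruction and drops the last term, as in [3]. Any positive weights on the three terms reduce to (1) by rescaling $h$ and $W$.

A code is *optimal* if it minimizes (1) at its width. It is *disentangled* if each $h_j$ is a function of a single factor, and *mixed* otherwise.

### 3.2 The Best Code for One Factor

Let $H(a)=a^2/(2\eta)$ for $0\le a<\eta$ and $H(a)=a-\eta/2$ for $a\ge\eta$. For a random variable $Y$, put

$$
\Phi(Y)=H(\|Y_+\|)+H(\|Y_-\|).
$$

For a single factor $s$, fix any *threshold* $t$ minimizing $\Phi(s-t)$, and let $u=(s-t)_+$ and $v=(s-t)_-$. Define the *score* and the *gains*

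$$
\xi=\frac{u}{\max(\|u\|,\eta)}-\frac{v}{\max(\|v\|,\eta)},\qquad
\beta^+=(\|u\|-\eta)_+,\qquad \beta^-=(\|v\|-\eta)_+ .\tag{2}
$$

If one fraction is $0/0$, replace it by the multiple of $\mathbf 1\{s=t\}$ that gives $\xi$ mean zero. Lemma A.1 shows that this is possible, and that $\mathbb E\xi=0$ in every case.

The *canonical code* gives factor $i$ an ON neuron and an OFF neuron. Their activities are $\sqrt{\beta_i^\pm}\,(\xi_i)_\pm$ and their readouts are $\pm\sqrt{\beta_i^\pm}\,d_i$. Neurons with zero gain are omitted, and $b=\sum_i t_id_i$. Its loss is

$$
\mathcal L^\circ=\sum_i\min_t\Phi(s_i-t),
$$

and no disentangled code does better (Lemma A.2). A factor is *two-sided* if some threshold makes both of its gains positive.

## 4 Theory

We first give a criterion for the canonical code to be optimal among all codes. We then apply it to sparse factors, and finally show how disentanglement fails for dense ones. The assumptions are collected in Supplement A.1.

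### 4.1 An Exact Criterion

Define the *tail imbalance* and the *slack* of a factor by

$$
G(z)=\mathbb E(\xi_+-z)_+^2-\mathbb E(\xi_--z)_+^2\quad(z\ge0),\qquad \gamma=2-\mathbb E\xi^2 .
$$

The factor *passes* if $|G(z)|\le\gamma$ for all $z\ge0$. It *passes strictly* if, in addition, the inequality is strict for all $z>0$.

A *fair coin* is a factor uniform on $\{-\alpha,\alpha\}$ with $\alpha>\sqrt2\,\eta$, so that it is worth encoding. Every symmetric factor passes, because its centre is a threshold and gives $G\equiv0$.

**Theorem 4.1 (Coin criterion).** *Let $\eta\ge0$.*

- *(a) If every factor passes, no code of any width has loss below $\mathcal L^\circ$.*
- *(b) Suppose also that all but at most one factor pass strictly, and that $m$ is at least the width of the canonical code. Then every neuron of every optimal code has $w_j=a\,d_i$ and $h_j=(a\,\xi_i)_+$ for some $i$ and some $a\in\mathbb R$.*
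- *(c) If one factor is a fair coin and another does not pass, then no disentangled code is optimal at any width $m\ge2n+2$.*

Proof in Supplement A.3.

Thus every collection of passing factors has a disentangled optimum at large width. Any other class of laws with this property that contains a fair coin consists of passing laws. In particular, passing does not depend on the choice of threshold.

> **TL;DR:** Test each factor against one fair coin. Factors that stay separate from the coin also stay separate from each other, however many there are.

### 4.2 Identifiability of Sparse Factors

**Theorem 4.2 (Sparse factors).** *Let $\eta\ge0$ and $m\ge n$. Suppose that $s_i\ge0$ and $\mathbb P(s_i=0)\ge q>1/2$ for all $i$. Then the minimum loss is $\mathcal L^\circ$. In every optimal code, each nonzero neuron is a positive multiple of some $(s_i-t_i)_+$, and its readout is a positive multiple of $d_i$. If $\eta=0$, then every $t_i=0$ and every factor has a neuron.*

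*Moreover, let $-c_i<0$ be the value of $\xi_i$ on $\{s_i=0\}$, and let $c=\min_ic_i$. Every code satisfies*

$$
\sum_{j=1}^m\min_i\ \mathbb E\operatorname{Var}(h_j\mid s_i)\ \le\ \Bigl(2+\frac{32}{(2q-1)c^2}\Bigr)\,(\mathcal L-\mathcal L^\circ).\tag{3}
$$

Proof in Supplement A.4.

The constant depends only on the marginals and $\eta$, and not on $n$ or $m$. The factors may be unbounded and may have different laws.

The theorem also gives unsupervised recovery. Suppose we observe $As$ for an unknown matrix $A$ of full column rank. Whitening produces a target with orthonormal columns in shifted and rescaled factors, and the bias absorbs the shift. Every optimal autoencoder of the whitened data with $\eta=0$ therefore recovers the factors up to order, scale and duplication.

> **TL;DR:** If factors are absent more often than present, no nonlinear mixed code can match the selective one.

### 4.3 Non-identifiability of Dense Factors

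**Theorem 4.3 (Dense factors).** *Let $m\ge2n+4$.*

- *(a) If two factors are two-sided, some mixed code has loss at most $\mathcal L^\circ$.*
- *(b) If the score of either of these factors is not symmetric, some code has loss strictly below $\mathcal L^\circ$. Hence no disentangled code is optimal.*
- *(c) Let $\eta=0$ and $n\ge2$, and let all factors be atomless. A disentangled optimum exists if and only if, for each $i$, there are $t\in\mathbb R$ and $\lambda>0$ such that $(s_i-t)_+$ and $\lambda(s_i-t)_-$ have the same law. In that case a mixed optimum exists too.*

Proof in Supplement A.5.

Symmetric factors produce a tie at large width. At smaller widths, mixing can win outright, even for the uniform factors covered by the affine theorem of [3].

**Theorem 4.4 (One spare neuron).** *Let $\eta=0$ and $n\ge2$. Let the factors be symmetric about zero, with variance one and a common essential supremum $\alpha\in[\sqrt3,\infty)$.*

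- *(a) If $n<m<2n$, some code of width $m$ beats every disentangled code of width $m$ by at least $\frac14\min(m-n,\,2n-m)$.*
- *(b) If $m\ge2n$, every orthonormal basis of the range of $D$ gives an optimal ON/OFF code.*

Proof in Supplement A.6.

At $m=n$, exact reconstruction makes $W$ injective and therefore forces $h$ to be affine, as in [6]. For uniform factors, this is the only feasible width at which the conclusion of [3] extends to nonlinear encoders.

> **TL;DR:** Dense factors are cheapest to encode with opposing neurons, and opposing neurons can be rotated at no extra cost.

### 4.4 Summary

The table assumes $\eta=0$ and $n\ge2$.

| Factors | Width | Disentangled codes |
|---|---|---|
| Non-negative, silent more than half the time | $m\ge n$ | Only optima |
| Uniform, equal variance | $n<m<2n$ | Strictly suboptimal |
| Uniform, equal variance | $m\ge2n$ | Tied with every rotation |
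| Atomless, all symmetric after stretching one side | $m\ge2n+4$ | Tied with mixed codes |
| Any other atomless factors | $m\ge2n+4$ | Strictly suboptimal |

## 5 Examples

### 5.1 The Threshold One Half Is Sharp

Take $\eta=0$. At $q=1/2$, two Bernoulli factors are shifted fair coins, and they have a mixed optimum by Theorems 4.1(a) and 4.3(a).

For $0<q<1/2$, choose $V>0$ with $(\mathbb EV)^2=2q\,\mathbb EV^2$, for example a Gamma variable of shape $2q/(1-2q)$. Let $s$ equal $0$, $1$ and $1+V$ with probabilities $q$, $\frac12-q$ and $\frac12$. At $t=1$,

$$
\mathbb Eu/\|u\|=\mathbb Ev/\|v\|=\sqrt q .
$$

By Lemma A.1, $t=1$ is a threshold, so $s$ is two-sided. Its score is positive with probability $1/2$ and negative with probability $q$, so it is not symmetric. By Theorem 4.3(b), two independent copies have no disentangled optimum at width $m\ge8$.

### 5.2 A Transition Driven by the Price of Energy

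When $\eta>0$, continuous factors can disentangle, provided their *neurons* are silent often enough.

**Proposition 5.1.** *Let $s$ have a non-increasing density on $[0,\infty)$ and threshold $t$. It passes if $\mathbb P(s>t)\le1/2$, and passes strictly if $\mathbb P(s>t)<1/2$. It does not pass if $\mathbb P(s>t)>1/2$ and $\beta^+>0$. In particular, a unit exponential factor passes if and only if $\eta\ge2\log2-1$, and passes strictly above this value.*

Proof in Supplement A.7.

Independent exponential factors therefore have no disentangled optimum at $\eta=0$ and large width, by Theorem 4.3(c). Once $\eta>2\log 2-1\approx0.386$, all of their optima at width $m\ge n$ are disentangled. These optima are nonzero for $\eta<\|(s-1)_+\|=\sqrt{2/e}\approx0.858$.

## 6 Limitations

**Readout.** The encoder is arbitrary, but the readout is linear and the encoder's own weights are not charged. **Data.** We assume independent factors and an orthogonal or whitened target. For dependent factors, the affine criteria of [4, 5] still lack a nonlinear counterpart. **Necessity.** The criterion is exact for collections that contain a fair coin. We do not claim that it is necessary for every particular collection. **Optimization.** Our results concern the population loss and do not describe training dynamics.

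## 7 Discussion

In affine codes, disentanglement comes from the cost of a baseline and is governed by the range of the factors. Nonlinear codes avoid that cost, so the deciding property changes. What matters is whether each factor is best served by a single neuron that is usually silent. When it is, selectivity is optimal at every sufficient width. When two factors need opposing neurons, the objective does not prefer their axes. If a wide nonlinear network reliably disentangles such factors, the cause must lie outside (1), for instance in its architecture, its encoder regularization or its optimizer.

## References

[1] R. Quian Quiroga, L. Reddy, G. Kreiman, C. Koch, I. Fried. Invariant visual representation by single neurons in the human brain. *Nature*, 2005.

[2] M. Rigotti et al. The importance of mixed selectivity in complex cognitive tasks. *Nature*, 2013.

[3] J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints: A theory of functional cell types. *ICLR*, 2023.

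[4] W. Dorrell, K. Hsu, et al. Range, not independence, drives modularity in biologically inspired representations. *ICLR*, 2025.

[5] W. Dorrell, P. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.

[6] J. Zhou, D. Klindt. Complete or sparse: A tale of two identifiabilities. arXiv preprint, 2026.

[7] M. Plumbley. Conditions for nonnegative independent component analysis. *IEEE Signal Processing Letters*, 2002.

[8] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*, 2003.

[9] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[10] B. Haeffele, R. Vidal. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. *IEEE TPAMI*, 2020.

[11] A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs. *ICLR*, 2021.

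# Supplement

## A Proofs

### A.1 Assumptions

Throughout, the factors are independent, non-constant and square-integrable, $D^\top D=I$, and $\eta\ge0$. When $\eta=0$, only codes with exact reconstruction are admissible. Codes may be padded with zero neurons.

We use two constructions repeatedly.

**(C1)** Let $f$ be a vector and $\zeta\ge0$ a random variable. One neuron can output $f\zeta$ at cost $\frac12\|h_j\|^2+\frac12|w_j|^2=|f|\,\|\zeta\|$, by balancing the two norms.

**(C2)** For any square-integrable function $Y$ of $s$, two neurons can encode $Yd_i$ at cost $\Phi(Y)$, including reconstruction error. To see this, output $(\rho_1Y_+-\rho_2Y_-)d_i$. The variables $Y_+$ and $Y_-$ have disjoint supports, and

$$
H(a)=\min_{0\le\rho\le1}\bigl[\rho a+(1-\rho)^2a^2/(2\eta)\bigr].
$$

For $\eta=0$, take $\rho_1=\rho_2=1$. Costs along different $d_i$ add, and the bias supplies constants for free.

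### A.2 General Lemmas

Call a threshold *regular* if both denominators in (2) are positive, and *singular* otherwise.

**Lemma A.1 (Scores).** *A threshold exists, and a singular threshold is an atom of $s$. The score is a nonzero, non-decreasing function of $s$ with*

$$
\mathbb E\xi=0,\qquad \|\xi_\pm\|\le1,\qquad \beta^\pm>0\Rightarrow\|\xi_\pm\|=1,\tag{4}
$$

$$
s-t=\eta\xi+\beta^+\xi_+-\beta^-\xi_-,\qquad \Phi(s-t)=\beta^++\beta^-+\tfrac\eta2\|\xi\|^2 .\tag{5}
$$

*Conversely, any $t$ at which (2) has positive denominators and mean zero is a threshold. Finally, for every square-integrable function $B$ of $s$, as $\delta\downarrow0$,*

$$
\min_{t'}\Phi(s-\delta B-t')\le\Phi(s-t)-\delta\,\mathbb E[\xi B]+o(\delta).\tag{6}
$$

*At a regular threshold, (6) holds for every square-integrable random variable $B$.*

*Proof.* The function $t\mapsto\Phi(s-t)$ is finite, convex and coercive, so it has a minimizer. For square-integrable $Y$ and $B$,

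$$
\mathbb E(Y-\delta B)_+^2=\mathbb EY_+^2-2\delta\,\mathbb E[Y_+B]+O(\delta^2).
$$

**1. Regular case.** The function $r\mapsto H(\sqrt r)$ has derivative $1/(2\max(\sqrt r,\eta))$ wherever the denominator is positive. Hence, at any $t$ with positive denominators in (2),

$$
\Phi(s-t-\delta B)=\Phi(s-t)-\delta\,\mathbb E[\xi B]+o(\delta).
$$

This gives (6). Taking $B=1$ shows that the derivative in $t$ is $-\mathbb E\xi$. By convexity, $t$ is a minimizer exactly when $\mathbb E\xi=0$.

**2. Singular case.** Here $\eta=0$. By reflection, assume $v=0$, so that $u=s-t$ is not the zero variable. Let $\pi=\mathbb P(s=t)$. The right derivative of $\Phi(s-t)$ in $t$ is $\sqrt\pi-\mathbb Eu/\|u\|$, and it is non-negative. Thus $\pi>0$ and

$$
\xi=\frac u{\|u\|}-\frac{\mathbb Eu}{\pi\|u\|}\mathbf 1\{s=t\},\qquad \|\xi_-\|^2=\frac{(\mathbb Eu)^2}{\pi\|u\|^2}\le1 .
$$

For (6), put $\tilde B=B-B(t)$ and $t'=t-\delta B(t)$, so that $s-\delta B-t'=u-\delta\tilde B$. Since $\tilde B=0$ wherever $u=0$, the negative part is at most $\delta|\tilde B|\,\mathbf 1\{0<u<\delta|\tilde B|\}$. Its norm is $o(\delta)$ by dominated convergence. The positive part has norm $\|u\|-\delta\,\mathbb E[u\tilde B]/\|u\|+o(\delta)$, and

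$$
\mathbb E[u\tilde B]/\|u\|=\mathbb E[\xi\tilde B]=\mathbb E[\xi B].
$$

In both cases, the remaining claims follow by substituting the formula for $\xi$. ∎

By (4) and (5), the canonical code has loss $\mathcal L^\circ$.

**Lemma A.2 (Excess loss).** *Let $\mu=\sum_i\xi_id_i$. For any code, put $S_j=\langle w_j,\mu\rangle$. Then*

$$
\mathcal L-\mathcal L^\circ\ \ge\ \tfrac12\sum_j\Bigl(\|h_j-(S_j)_+\|^2+|w_j|^2-\|(S_j)_+\|^2\Bigr).\tag{7}
$$

*Every disentangled code has $\mathcal L\ge\mathcal L^\circ$.*

*Proof.* Let $r=Ds-Wh-b$. By (4) and (5),

$$
\mathbb E\langle\mu,Ds\rangle=\mathcal L^\circ+\tfrac\eta2\mathbb E|\mu|^2 .
$$

Since $\mathbb E\mu=0$, the left side also equals $\mathbb E\langle\mu,r\rangle+\sum_j\mathbb E[h_jS_j]$. Therefore

$$
\mathcal L-\mathcal L^\circ=\sum_j\Bigl(\tfrac12\|h_j\|^2+\tfrac12|w_j|^2-\mathbb E[h_jS_j]\Bigr)+\tfrac1{2\eta}\mathbb E|r-\eta\mu|^2,
$$

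where the last term is absent if $\eta=0$. Non-negativity of $h_j$ gives $\mathbb E[h_jS_j]\le\mathbb E[h_j(S_j)_+]$. Completing the square gives (7).

If $h_j$ is a function of $s_i$ alone, independence and (4) give

$$
\mathbb E[h_jS_j]=\langle w_j,d_i\rangle\,\mathbb E[h_j\xi_i]\le|w_j|\,\|h_j\| .
$$

So every summand is non-negative for a disentangled code. ∎

Let $\varphi(y)=y|y|$. For $z\ge0$, checking the cases $|y|\le z$ and $|y|>z$ gives

$$
\tfrac12\bigl[\varphi(y+z)+\varphi(y-z)\bigr]=2zy+\operatorname{sign}(y)\,(|y|-z)_+^2 .
$$

Since $\mathbb E\xi=0$, every symmetric, square-integrable $R$ independent of $\xi$ satisfies

$$
\mathbb E\varphi(\xi+R)=\mathbb E\,G(|R|).\tag{8}
$$

**Lemma A.3 (Sign splitting).** *Let $S=\sum_ia_i\xi_i$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of the factors, and put*

$$
R_i=\sum_{l<i}\varepsilon_la_l\xi_l+\varepsilon_i\sum_{l>i}a_l\xi_l .
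$$

*Then*

$$
|a|^2-\|S_+\|^2=\frac12\sum_{i:\,a_i\ne0}a_i^2\ \mathbb E\Bigl[\gamma_i-\operatorname{sign}(a_i)\,G_i\bigl(|R_i|/|a_i|\bigr)\Bigr].\tag{9}
$$

*Proof.* Write $Z_i=a_i\xi_i$ and define

$$
P_i=\sum_{l<i}\varepsilon_lZ_l,\qquad T_i=\sum_{l\ge i}Z_l,\qquad F_i=\mathbb E\varphi(P_i+T_i),\qquad F_i'=\mathbb E\varphi(P_i+Z_i-T_{i+1}).
$$

The variable $P_i$ is symmetric and independent of $(Z_i,T_{i+1})$, and $\varphi$ is odd. Hence $\mathbb E\varphi(P_i-Z_i+T_{i+1})=-F_i'$. Averaging over $\varepsilon_i$ gives

$$
F_{i+1}=\tfrac12(F_i-F_i'),\qquad \mathbb E\varphi(Z_i+R_i)=\tfrac12(F_i+F_i').
$$

So $F_i-F_{i+1}=\mathbb E\varphi(Z_i+R_i)$. Since $F_1=\mathbb E\varphi(S)$ and $F_{n+1}=0$,

$$
\mathbb E\varphi(S)=\sum_i\mathbb E\varphi(Z_i+R_i).
$$

Each $R_i$ is symmetric and independent of $\xi_i$. By (8), the $i$th term equals $a_i|a_i|\,\mathbb EG_i(|R_i|/|a_i|)$, and it vanishes if $a_i=0$. Now use $S_+^2=\frac12(S^2+\varphi(S))$ and $\mathbb ES^2=\sum_ia_i^2(2-\gamma_i)$. ∎

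**Lemma A.4 (Skewed scores).** *Let $M(z)=\mathbb E\min(\xi_-,z)-\mathbb E\min(\xi_+,z)$. If $M\ge0$ on $[0,\infty)$, then*

$$
0\le G(z)\le\gamma-2\int_0^zM .
$$

*If also $M>0$ on some interval $(0,z_0)$, the factor passes strictly, $\|\xi_-\|<1$, and $\beta^-=0$.*

*Proof.* Since $\mathbb E\xi_+=\mathbb E\xi_-$, we have $M(z)=\mathbb E(\xi_+-z)_+-\mathbb E(\xi_--z)_+$. Thus $G(z)=2\int_z^\infty M$. Moreover $G(0)=\|\xi_+\|^2-\|\xi_-\|^2\le\gamma$, because $\|\xi_+\|\le1$. This proves the bounds and the strictness. Under the last hypothesis $G(0)>0$, so $\|\xi_-\|<1$, and (4) gives $\beta^-=0$. ∎

We record one more formula. Let $k_z(y)=z^2-(z-y)_+^2$, so that $0\le k_z(y)\le\min(z^2,2zy)$ for $y,z\ge0$. From $(y-z)_+^2=y^2-2yz+k_z(y)$ we get

$$
G(z)-G(0)=\mathbb Ek_z(\xi_+)-\mathbb Ek_z(\xi_-).\tag{10}
$$

### A.3 The Coin Criterion (Theorem 4.1)

**1. Optimality.** For any $w$, put $a=D^\top w$ and $S=\langle w,\mu\rangle=\sum_ia_i\xi_i$. If all factors pass, (9) gives

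$$
\|S_+\|^2\le|a|^2\le|w|^2 .
$$

Every summand of (7) is then non-negative. This proves (a).

**2. Equality.** Under (b), an optimal code has loss $\mathcal L^\circ$, so every summand of (7) vanishes. For each neuron this means $h_j=S_+$, $w_j=Da$ and $\|S_+\|=|a|$.

Suppose $a$ has two nonzero coordinates. One of them, say $i$, belongs to a strictly passing factor. Since $\mathbb ER_i^2=\sum_{l\ne i}a_l^2\|\xi_l\|^2>0$, the $i$th term of (9) is positive, and the other terms are non-negative. This contradicts $\|S_+\|=|a|$ and proves (b).

**3. A failed test gives two useful neurons.** Let factor 1 fail, so that $\sigma G_1(z)>\gamma_1$ for some $z\ge0$ and $\sigma\in\{\pm1\}$. Let $s_2=\alpha\varepsilon$ be the coin. It has the regular threshold $0$ and score $\sqrt2\,\varepsilon$. Define

$$
f^\pm=\sigma d_1\pm\tfrac z{\sqrt2}\,d_2,\qquad \zeta^\pm=\langle f^\pm,\mu\rangle_+=(\sigma\xi_1\pm z\varepsilon)_+ .
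$$

By (8),

$$
\|\zeta^\pm\|^2=\tfrac12\bigl(\|\xi_1\|^2+z^2+\sigma G_1(z)\bigr)>1+\tfrac{z^2}2=|f^\pm|^2 .
$$

**4. Strict improvement.** Write $f^+\zeta^++f^-\zeta^-=B_1d_1+B_2d_2$. The variable $B_1=\sigma(\zeta^++\zeta^-)$ does not depend on $\varepsilon$, so it is a function of $s_1$. Also

$$
\mathbb E[\xi_1B_1+\xi_2B_2]=\|\zeta^+\|^2+\|\zeta^-\|^2 .
$$

Use (C1) to output $\delta f^+\zeta^+$ and $\delta f^-\zeta^-$. Use (C2), with optimal biases, to encode $s_1-\delta B_1$ and $s_2-\delta B_2$. Encode the other factors canonically. This takes at most $2n+2$ neurons. By (6), the loss is at most

$$
\mathcal L^\circ+\delta\sum_\pm\|\zeta^\pm\|\bigl(|f^\pm|-\|\zeta^\pm\|\bigr)+o(\delta),
$$

which is below $\mathcal L^\circ$ for small $\delta$. Lemma A.2 now gives (c). ∎

### A.4 Sparse Factors (Theorem 4.2)

**1. Every factor passes strictly.** The score $\xi_i$ is non-decreasing, nonzero and centred. It therefore takes its minimum value $-c_i<0$ on $\{s_i=0\}$, and it is positive with probability at most $1-q$.

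For $z\le c_i$, this gives $M(z)\ge qz-(1-q)z$. For $z\ge c_i$, we have $M(z)=\mathbb E((\xi_i)_+-z)_+\ge0$. Lemma A.4 yields

$$
|G_i(z)|\le\gamma_i-(2q-1)\min(z,c)^2,\qquad \|(\xi_i)_-\|<1,\qquad\beta_i^-=0.\tag{11}
$$

**2. The optima.** The canonical code has at most $n$ neurons, so Theorem 4.1(a,b) applies. A nonzero optimal neuron satisfies $\|(a\xi_i)_+\|=|a|$. By (11) this forces $a>0$, so the neuron is a positive multiple of $(s_i-t_i)_+$.

If $\eta=0$, then $\beta_i^-=0$ means $s_i\ge t_i$, and the threshold is singular. It is therefore an atom, so $t_i=0$. Exact reconstruction requires a neuron along every $d_i$.

**3. A quantitative gap.** Fix a neuron, put $a=D^\top w_j$, and relabel the factors so that $|a_1|$ is largest. For $i\ge2$, we have $R_i=\varepsilon_1a_1\xi_1+R'$, where $R'$ is independent of $(\varepsilon_1,\xi_1)$. At least one value of $\varepsilon_1$ gives $|R_i|\ge|a_1\xi_1|$. Also $|\xi_1|\ge c$ with probability at least $q$. Hence $|R_i|\ge c|a_i|$ with probability at least $q/2\ge1/4$.

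By (9) and (11),

$$
|w_j|^2-\|(S_j)_+\|^2\ \ge\ \kappa\sum_{i\ge2}a_i^2,\qquad\kappa=\frac{(2q-1)c^2}8 .
$$

**4. Stability.** The positive part is 1-Lipschitz and $\|\xi_i\|^2\le2$, so

$$
\|h_j-(a_1\xi_1)_+\|\le\|h_j-(S_j)_+\|+\Bigl(2\sum_{i\ge2}a_i^2\Bigr)^{1/2}.
$$

The square of the left side is at least $\mathbb E\operatorname{Var}(h_j\mid s_1)$. By Cauchy–Schwarz,

$$
\mathbb E\operatorname{Var}(h_j\mid s_1)\le\Bigl(1+\frac2\kappa\Bigr)\Bigl(\|h_j-(S_j)_+\|^2+\kappa\sum_{i\ge2}a_i^2\Bigr).
$$

Summing over neurons and using step 3 and (7) gives (3). ∎

### A.5 Dense Factors (Theorem 4.3)

**1. Rotating opposing neurons.** Let factors 1 and 2 be two-sided, so that $\|(\xi_i)_\pm\|=1$ for $i=1,2$. Start from the canonical code and lower their four gains by a small $\delta>0$. This removes $\delta(\xi_1d_1+\xi_2d_2)$ from the output and saves $4\delta$ in activity and weight cost.

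Let $f_1,f_2$ be any orthonormal basis of $\operatorname{span}(d_1,d_2)$, and put $Q_k=\langle f_k,\mu\rangle$. Add four neurons with outputs $\pm\delta f_k(Q_k)_\pm$. They restore the output exactly. Since $\|Q_k\|^2=2$, their cost is

$$
\delta\sum_{k=1}^2\bigl(\|(Q_k)_+\|+\|(Q_k)_-\|\bigr)\le\delta\sum_{k=1}^2\sqrt2\,\|Q_k\|=4\delta .
$$

The inequality is strict unless $\mathbb E\varphi(Q_1)=\mathbb E\varphi(Q_2)=0$.

For $f_1=(d_1+d_2)/\sqrt2$, one new neuron is proportional to $(\xi_1+\xi_2)_+$. Whenever one score is positive, this activity varies with the other factor. The code is therefore mixed, which proves (a).

**2. Equality forces symmetry.** Suppose no code of width $m$ has loss below $\mathcal L^\circ$. By step 1 and homogeneity, $\mathbb E\varphi(\xi_1+\tau\xi_2)=0$ for all $\tau\in\mathbb R$. Averaging over $\pm\tau$ and using (8) gives $\mathbb EG_1(\tau|\xi_2|)=0$ for all $\tau\ge0$. Since $G_1(0)=0$, equation (10) gives

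$$
\mathbb E\,k_{\tau|\xi_2|}\bigl((\xi_1)_+\bigr)=\mathbb E\,k_{\tau|\xi_2|}\bigl((\xi_1)_-\bigr).
$$

For $1<p<2$, the bounds on $k$ and a change of variables show that

$$
\int_0^\infty\tau^{-1-p}k_{\tau z}(y)\,d\tau=K_p\,z^py^{2-p},\qquad 0<K_p<\infty .
$$

Integrate the previous identity against $\tau^{-1-p}$, using Tonelli's theorem and independence. Dividing by $K_p\,\mathbb E|\xi_2|^p\in(0,\infty)$ gives

$$
\mathbb E(\xi_1)_+^\theta=\mathbb E(\xi_1)_-^\theta\qquad\text{for all }\theta\in(0,1).
$$

So the laws of $\log(\xi_1)_+$ on $\{\xi_1>0\}$ and of $\log(\xi_1)_-$ on $\{\xi_1<0\}$ are finite measures with the same finite Laplace transform on an interval. They coincide, and $\xi_1$ is symmetric. The same argument applies to $\xi_2$. This proves (b).

**3. Atomless factors.** Let $\eta=0$. An atomless factor has no singular threshold, so it is two-sided.

If a disentangled optimum exists, Lemma A.2 and part (b) show that every score is symmetric. Then $u/\|u\|$ and $v/\|v\|$ have the same law, which is the stated condition.

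Conversely, suppose the condition holds at $t$. Then (2) is symmetric, so $t$ is a threshold by Lemma A.1, and $G\equiv0$. All factors pass, and the canonical code is optimal by Theorem 4.1(a). Part (a) supplies a mixed optimum. ∎

### A.6 One Spare Neuron (Theorem 4.4)

**1. Large width.** Each factor has threshold $0$ and score $\sqrt2\,s_i$, and it passes. The minimum loss over all widths is therefore $\mathcal L^\circ=\sqrt2\,n$. For a unit vector $f$ in the range of $D$, the variable $\langle f,Ds\rangle$ is symmetric with variance one. Its ON and OFF neurons together cost $\sqrt2$. This proves (b).

**2. Disentangled codes of smaller width.** Let $n<m<2n$. Partition the neurons of a disentangled code into sets $J_i$, according to their factor. Take the inner product of the reconstruction identity with $d_i$ and condition on $s_i$. This gives, for some constant $b_i$,

$$
s_i=\sum_{j\in J_i}\langle w_j,d_i\rangle h_j+b_i .
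$$

Thus $J_i$ is nonempty. Multiplying by $\xi_i$ and taking expectations gives $\sum_{j\in J_i}|w_j|\,\|h_j\|\ge\sqrt2$, so the neurons of $J_i$ cost at least $\sqrt2$.

If $|J_i|=1$, then $s_i-b_i$ has constant sign, so $|b_i|\ge\alpha$. That neuron costs at least $\Lambda:=\sqrt{1+\alpha^2}\ge2$. At least $2n-m$ factors have a single neuron, so

$$
\mathcal L\ge(2n-m)\Lambda+(m-n)\sqrt2 .\tag{12}
$$

**3. Three neurons for two factors.** Let $y=s_1d_1+s_2d_2$, and let $f_1,f_2,f_3$ be unit vectors at $120^\circ$ in this plane. Put

$$
y_k=\langle f_k,y\rangle,\qquad\zeta_k=\tfrac23\bigl(y_k-\min_ly_l\bigr)\ge0 .
$$

We have $\sum_kf_k=0$, $\sum_ky_kf_k=\frac32y$ and $\sum_ky_k^2=\frac32|y|^2$. Hence

$$
\sum_kf_k\zeta_k=y,\qquad\sum_k\zeta_k^2=\tfrac23|y|^2+\tfrac43\bigl(\min_ly_l\bigr)^2 .
$$

Since $y$ and $-y$ have the same law,

$$
\mathbb E\bigl(\min_ly_l\bigr)^2=\tfrac12\,\mathbb E\bigl[(\min_ly_l)^2+(\max_ly_l)^2\bigr]\le\tfrac34\,\mathbb E|y|^2 .
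$$

As $\mathbb E|y|^2=2$, we obtain $\sum_k\|\zeta_k\|^2\le10/3$. By (C1) and Cauchy–Schwarz, the three neurons cost at most $\sqrt{10}$.

**4. Comparison.** Let $\ell=\min(m-n,2n-m)$. Encode $\ell$ disjoint pairs of factors as in step 3. Encode $m-n-\ell$ factors with two neurons each, at cost $\sqrt2$ per factor. Encode the remaining $2n-m-\ell$ factors with one neuron proportional to $s_i+\alpha$, at cost $\Lambda$ each.

This uses exactly $m$ neurons. Its loss is below the right side of (12) by at least

$$
\ell\,(\Lambda+\sqrt2-\sqrt{10})\ge\ell\,(2+\sqrt2-\sqrt{10})>\ell/4 ,
$$

which proves (a). ∎

### A.7 Decreasing Densities (Proposition 5.1)

**1. Sufficiency.** The threshold is regular, and $t>0$ because the score has a negative part. Let $\nu_+,\nu_-$ be the denominators in (2). Let $F$ be the distribution function of $s$, which is concave on $[0,\infty)$. Then

$$
M'(z)=\mathbb P(\xi_->z)-\mathbb P(\xi_+>z)=F(t-\nu_-z)+F(t+\nu_+z)-1 .
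$$

This function is concave on $[0,t/\nu_-]$ and non-positive afterwards. If $M'(0)=2F(t)-1\ge0$, it is therefore non-negative on an initial interval and non-positive after it. Since $M(0)=M(\infty)=0$, we get $M\ge0$. If $F(t)>1/2$, then $M$ is also positive on an interval $(0,z_0)$. Lemma A.4 gives both claims.

**2. Necessity.** If $\beta^+>0$, then $\|\xi_+\|=1$ and $G(0)=\gamma$. By (10) and dominated convergence,

$$
\lim_{z\downarrow0}\frac{G(z)-G(0)}{z^2}=\mathbb P(s>t)-\mathbb P(s<t).
$$

If this limit is positive, the factor does not pass.

**3. Exponential factors.** At the median $t=\log2$,

$$
\mathbb Eu=\tfrac12,\qquad\|u\|=1,\qquad\mathbb Ev=\log2-\tfrac12,\qquad\|v\|=1-\log2 .
$$

The derivative of the convex function $t\mapsto\Phi(s-t)$ at the median is thus

$$
\frac{\log2-\frac12}{\max(1-\log2,\ \eta)}-\frac1{2\max(1,\eta)} .
$$

It is positive for $\eta<2\log2-1$, zero at equality, and negative above.

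In the first case, every threshold lies below the median. Then $\|u\|>1>\eta$, so $\beta^+>0$, and the factor fails by step 2. At equality the median is a threshold, and for larger $\eta$ every threshold exceeds the median. Step 1 completes the proof. ∎
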